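\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\rR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\sw}{\mathrm{SW}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\LS}{\mathrm{LS}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Sticky Feel-Good Thompson Sampling for Contextual Bandits\\ with Switching Costs and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson Sampling deploys the greedy policy of a freshly drawn model in every round, and its analysis relies on the draws being fresh. We ask how often the deployed model really has to change. Consider a realizable class of $N$ models with decoupling coefficient at most $K$, such as any class with $K$ actions, and an arbitrary sequence of $T$ contexts fixed in advance. We show that for any $c\geq1$, consecutive draws can be coupled so that the regret plus $c$ times the number of switches is $O(\sqrt{cKT\ln N})$ in expectation. A unit switching cost therefore leaves the usual regret bound unchanged, although it raises the rate of adversarial bandits to about $T^{2/3}$. With a budget of $S$ expected switches, the regret is $O(\sqrt{KT\ln N}+KT\ln N/S)$, and we prove that this is optimal up to a factor $\ln T$. The analysis rests on a new property of the decoupling coefficient: its defining inequality remains true when the errors on its right hand side are capped. As an application, we obtain nearly optimal $\sqrt T$ policy regret for general finite classes of rewards that depend on past actions.
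\end{abstract}

\section{Introduction}

We study contextual bandits in which it is costly to replace the decision rule in use. A player faces a sequence of contexts $x_1,\ldots,x_T\in\cX$, and round $t$ proceeds as follows.
\begin{itemize}
\item The player deploys a deterministic policy $\pi_t:\cX\to\cA$, which may be selected at random.
\item The context $x_t$ is revealed, and the action $a_t=\pi_t(x_t)$ is taken.
\item A reward $r_t\in[0,1]$ with conditional mean $f_*(x_t,a_t)$ is revealed.
\end{itemize}
The function $f_*$ is unknown. The contexts are also unknown and need not follow any distribution, but they are fixed before the game starts. We measure both the regret and the number of switches:
\[
\reg=\sum_{t=1}^T\Big[\max_{a}f_*(x_t,a)-f_*(x_t,a_t)\Big],
\qquad
\sw=\sum_{t=2}^T I(\pi_t\neq\pi_{t-1}) ,
\]
where $I(\cdot)$ denotes the indicator of an event.

Zhang's Feel-Good Thompson Sampling \cite{zhang} fits this protocol. It draws a model from an optimistically tilted posterior and deploys the greedy policy of that model. If $f_*$ is one of $N$ given models, its expected regret is $O(\sqrt{KT\ln N})$. Here $K$ bounds the \emph{decoupling coefficient}, which is at most the number of actions. The proof treats the current action and a model from the posterior as independent. This is justified by making a new draw in every round, so the number of switches can be linear in $T$.

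Our question is how much of this independence is needed. A switch may be expensive because a new model must be validated or distributed. It may also be expensive because actions have lasting effects, so that a policy cannot be evaluated until it has run for some time.

We introduce a coupling of consecutive draws, called \emph{Sticky Feel-Good Thompson Sampling}. For any price $c\geq1$ per switch, it achieves
\[
\rE\,[\reg+c\cdot\sw]=O\big(\sqrt{cKT\ln N}\big) .
\]
We also prove a lower bound that matches up to a factor $\sqrt{\ln T}$. Thus $O(\sqrt{KT\ln N})$ switches suffice for the regret bound of \cite{zhang}. Below that level, the best possible product of regret and switches is $KT\ln N$, up to a logarithm. The same algorithm handles rewards with memory, where it is nearly optimal among all players. One of our lemmas also settles a question about truncation raised in \cite{zhang}.

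\section{Related Work}

Realizable contextual bandits with adversarial contexts admit $O(\sqrt{KT\ln N})$ regret \cite{foster,zhang}, which is nearly optimal \cite{agarwal12}. We take the posterior, the decoupling coefficient, the regret decomposition and the log partition argument from \cite{zhang}. Later work has developed the Feel-Good idea for reinforcement learning \cite{dann}, dueling bandits \cite{duel}, variance dependent bounds \cite{variance} and high probability bounds \cite{highprob}. These methods draw a new model in each round or episode.

Under full information, limited switching is well understood. Lazy couplings attain $O(\sqrt{T\ln N})$ regret with as many switches \cite{kalai,geulen}, and smaller budgets $S$ lead to regret of about $T\ln N/S$ \cite{altschuler}. One of the two moves in our algorithm is the shrinking dartboard step of \cite{geulen}. These couplings require that the weights do not depend on what was played, which fails under bandit feedback. Indeed, a unit switching cost raises the minimax regret of adversarial bandits to $\tilde\Theta(T^{2/3})$ \cite{arora,cesa,dekel}. Gan \cite{gan} recently found the exact logarithmic factor, using detours to newly sampled arms that are triggered by observed losses. Our other move is similar in spirit, but it is triggered by disagreement between models and does not look at the current reward.

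For stochastic rewards, optimistic algorithms need few switches when the class is linear \cite{abbasi11} or has small eluder dimension \cite{russo,kong}. The eluder dimension can be of order $N$ even with two actions, and these bounds are then polynomial in $N$. For i.i.d.\ contexts, a \emph{randomized} policy needs only rare updates \cite{agarwal14,simchi}, and it can be a mixture of $\tilde O(\sqrt{KT/\ln N})$ deterministic policies \cite{agarwal14}. Running such a mixture still changes the deterministic rule from round to round, and with adversarial contexts one cannot simply run its components one after another. As far as we know, no earlier method obtains $\sqrt T$ regret with switching costs and logarithmic dependence on $N$ for general classes and adversarial contexts.

For rewards with bounded memory, policy regret of order $\sqrt T$ is known under full information \cite{geulen,abbasi13}, while the adversarial bandit rate is again about $T^{2/3}$ \cite{arora,dekel}. Linear models with memory are treated in \cite{liu}. Our result allows an arbitrary finite class of reward functions.

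Finally, Lemma~\ref{lem:cap} uses the mass shifting argument of Motzkin and Straus \cite{motzkin}, and our hard instances are variants of those for apple tasting \cite{apple}.

\section{Thompson Sampling with Few Switches}

Let $\Omega$ be a finite parameter set with prior $p_0$. Each $\theta\in\Omega$ specifies a reward model $f(\theta,x,a)\in[0,1]$ and a policy $a(\theta,x)$. We write
\[
f(\theta,x)=f(\theta,x,a(\theta,x))
\]
for the reward that $\theta$ promises. Usually $a(\theta,x)$ maximizes $f(\theta,x,\cdot)$, and we then call the policies greedy. Our analysis allows arbitrary policies, which will be useful in Section~\ref{sec:memory}.

For such bounded models, the method of \cite{zhang} draws $\theta_t$ with probability proportional to
\begin{equation}
p_0(\theta)\exp\Big(\lambda\sum_{s<t}f(\theta,x_s)-\eta\sum_{s<t}(f(\theta,x_s,a_s)-r_s)^2\Big)
\label{eq:fg}
\end{equation}
and deploys $a(\theta_t,\cdot)$. The sum multiplied by $\lambda$ is the Feel-Good term.

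\subsection{Suboptimality of Periodic Resampling}

The obvious way to meet a budget of $S$ switches is to hold each draw for $T/S$ rounds. We show that this is wasteful, whatever distribution is used for the draws. The following elementary fact will also be used in our other lower bounds.

\begin{lemma}
An item is hidden uniformly among $M\geq2$ items. A player tests items one at a time, learns only whether each test succeeds, and may stop at any point. If the player finds the item with probability $p$, then the expected number of distinct wrong items tested is at least $pM/4$.
\label{lem:search}
\end{lemma}
\begin{proof}
Condition on the player's randomness, and let $k$ be the number of distinct items tested when all tests fail. The item is found with probability $k/M$. The expected number of wrong items tested is at least $[k(k-1)/2+(M-k)k]/M\geq k(M-1)/(2M)\geq k/4$.
\end{proof}

Let $W\geq2$, $S=W^2$ and $T=SL$ for an integer $L$. Divide the rounds into $W$ windows of length $WL$, and let the context be the index $w$ of the current window. There are two actions and $W$ models with noiseless rewards:
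\[
f(\theta,w,0)=1/2,\qquad f(\theta,w,1)=I(w=\theta),\qquad\theta\in\{1,\ldots,W\}.
\]

\begin{proposition}
If the player may change its policy only after every $L$ rounds, then $\rE\,\reg\geq T/(8\sqrt S)$ under one of these models.
\label{prop:periodic}
\end{proposition}
\begin{proof}
Choose the true model uniformly, and say that a window is tested if action $1$ is played in it. Testing a wrong window costs at least $L/2$, and failing to test the right one costs $WL/2$. By Lemma~\ref{lem:search}, the expected regret is at least $(1-p)WL/2+pWL/8\geq WL/8$.
\end{proof}

Since $T/\sqrt S+S\geq T^{2/3}$, no period makes both the regret and the number of scheduled draws $o(T^{2/3})$.

\subsection{Sticky Feel-Good Thompson Sampling}

To see what holding a draw loses, suppose that for $n$ rounds a set of models with posterior mass $p$ recommends an action that the other models consider poor. Independent draws try this action with probability about $\min(1,np)$. A held draw tries it with probability $p$, and then repeats it $n$ times. The expected cost is the same, but a wrong model can be refuted only once, so most of the repetitions teach nothing. We want dissenting models to enter often and to leave soon.

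The algorithm has three parameters: a block length $B\geq1$, a warm-up length $m\geq0$, and a price $c\geq\max(1,m)$. The reader may take $m=0$ until Section~\ref{sec:memory}. We set
\begin{equation}
\eta=\frac1{8c},\qquad\lambda=\frac1{230B} .
\label{eq:param}
\end{equation}
Time is divided into blocks of $B$ rounds, the last of which may be shorter. Round $t$ is \emph{settled} if $t-m$ is in the same block as $t$ and $\theta_{t-m}=\cdots=\theta_t$. When $m=0$, all rounds are settled. Let $\cD_t$ be the set of settled rounds in the blocks completed before round $t$, and define
\begin{equation}
q_t(\theta)\propto p_0(\theta)\exp\Big(\lambda\sum_{s<t}f(\theta,x_s)-\eta\sum_{s\in\cD_t}(f(\theta,x_s,a_s)-r_s)^2\Big).
\label{eq:post}
\end{equation}
For $m=0$ this is \eqref{eq:fg}, except that rewards enter only at the end of their block. We measure the \emph{dissent} of a model by how far its promise exceeds what other models predict for its action:
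\begin{equation}
u_t(\theta)=\rE_{\tilde\theta\sim q_t}\big[f(\theta,x_t)-f(\tilde\theta,x_t,a(\theta,x_t))\big]_+\in[0,1].
\label{eq:dissent}
\end{equation}

\begin{algorithm}[H]
\caption{Sticky Feel-Good Thompson Sampling}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots,T$}
\STATE If $t$ is the first round of a block, draw $\theta_t\sim q_t$
\STATE Deploy $a(\theta_t,\cdot)$, and observe $x_t$ and $r_t$
\IF{$t$ is not the last round of a block}
\STATE Draw a challenger $\theta'\sim q_t$
\STATE \emph{Swap:} with probability $\eta\,[u_t(\theta_t)+u_t(\theta')]$ let $\hat\theta=\theta'$; otherwise let $\hat\theta=\theta_t$
\STATE \emph{Dartboard:} with probability $e^{-\lambda(1-f(\hat\theta,x_t))}$ let $\theta_{t+1}=\hat\theta$; otherwise draw $\theta_{t+1}\sim q_{t+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The swap probability is symmetric in the two models, so the swap preserves $q_t$. The dartboard move then turns $q_t$ into $q_{t+1}$. Replacing the expectation in \eqref{eq:dissent} by a single fresh sample $\tilde\theta$ leaves the law of the deployed models unchanged. Hence the method can be run with three posterior samples per round, and it never computes action probabilities.

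\section{Theoretical Analysis}

Throughout this section $a_t=a(\theta_t,x_t)$.

\begin{assumption}
The contexts are fixed in advance, and $f_*$ and all $f(\theta,\cdot,\cdot)$ take values in $[0,1]$. In every settled round, $r_t\in[0,1]$ has mean $f_*(x_t,a_t)$ given $\theta_t$ and the past.
\label{assump}
\end{assumption}

Let
\[
\Delta_t(\tilde\theta,\theta)=f(\tilde\theta,x_t,a(\theta,x_t))-f_*(x_t,a(\theta,x_t))
\]
be the error of model $\tilde\theta$ on the action recommended by $\theta$. For a comparator $\theta_*\in\Omega$, the decomposition of \cite{zhang} reads
\begin{equation}
f(\theta_*,x_t)-f_*(x_t,a_t)=\underbrace{\Delta_t(\theta_t,\theta_t)}_{\BE_t}-\underbrace{[f(\theta_t,x_t)-f(\theta_*,x_t)]}_{\FG_t}.
\label{eq:decomp}
\end{equation}
We use Definition~1 of \cite{zhang} in the following equivalent matrix form.

\begin{definition}[Decoupling Coefficient]
A real square matrix $\Delta$ has decoupling coefficient at most $K$ if every probability vector $q$ satisfies
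\begin{equation}
\sum_iq_i\Delta_{ii}\leq\Big(K\sum_{i,j}q_iq_j\Delta_{ij}^2\Big)^{1/2}.
\label{eq:dc}
\end{equation}
\end{definition}

By homogeneity, \eqref{eq:dc} then holds for all nonnegative vectors $q$. It holds whenever $\Delta$ has rank at most $K$, because the trace of the matrix $(\sqrt{q_i}\Delta_{ij}\sqrt{q_j})$ is then at most $\sqrt K$ times its Frobenius norm. This covers problems with $K$ actions. It also covers the linearly embeddable problems of \cite{zhang}, in which
\begin{equation}
f(\theta,x,a)=w(\theta,x)^\top\phi(x,a),\qquad f_*(x,a)=w_*(x)^\top\phi(x,a),\qquad\phi(x,a)\in\rR^K .
\label{eq:linear}
\end{equation}

The right hand side of \eqref{eq:dc} may be dominated by a few large entries. A sampler that rarely moves may never see them, so we need to know that they can be discounted.

\begin{lemma}[Capped Decoupling]
Let $\Delta$ have decoupling coefficient at most $K$, and let $0\leq v_i\leq[\Delta_{ii}]_+$. Then every probability vector $q$ satisfies
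\[
\Big(\sum_iq_iv_i\Big)^2\leq K\sum_{i,j}q_iq_j\min\big(\Delta_{ij}^2,\;2v_iv_j\big).
\]
\label{lem:cap}
\end{lemma}
\begin{proof}
We may discard the indices with $v_i=0$. The matrix
\[
A_{ij}=\min\Big(1,\frac{\Delta_{ij}^2+\Delta_{ji}^2}{2v_iv_j}\Big)
\]
is symmetric with unit diagonal. Among the probability vectors that minimize $\nu^\top A\nu$, take one with the smallest support. Suppose that $A_{ij}=1$ for distinct $i,j$ in this support. Then $A_{ii}+A_{jj}-2A_{ij}=0$, so the objective is affine in the amount of mass moved between $i$ and $j$. We could empty one of the two coordinates without increasing it, which is a contradiction. Hence $A_{ij}<1$ for all such pairs.

Now apply \eqref{eq:dc} to the weights $\nu_i/\Delta_{ii}$ and use $\Delta_{ii}\geq v_i$:
\[
1\leq K\Big(\sum_i\nu_i^2+\sum_{i\neq j}\nu_i\nu_j\frac{\Delta_{ij}^2}{v_iv_j}\Big)=K\,\nu^\top A\nu .
\]
Since $\nu$ is a minimizer, $(\sum_iz_i)^2\leq Kz^\top Az$ for every $z\geq0$. The result follows by taking $z_i=q_iv_i$, because
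$2v_iv_jA_{ij}\leq\min(\Delta_{ij}^2,2v_iv_j)+\min(\Delta_{ji}^2,2v_iv_j)$.
\end{proof}

The next lemma describes the coupling. Its last part says that, for any statistic dominated by the dissent, the sticky draws are as good as independent draws up to a constant. The proof is in Appendix~\ref{apx:chain}.

\begin{lemma}
Let the contexts be fixed in advance. Consider a block $\cI$, and condition on everything before it. Let $\cI'$ be $\cI$ without its first $m$ rounds, and let $\cD\subset\cI'$ be the set of its settled rounds.
\begin{enumerate}
\item[(a)] For $t\in\cI$, the distribution $q_t$ is deterministic and $\theta_t\sim q_t$.
\item[(b)] The expected number of switches in $\cI$, including one at its start, is at most $2+2\eta\sum_{t\in\cI}\rE_{q_t}u_t$.
\item[(c)] For $t\in\cI'$ and $\theta\in\Omega$, we have $\Pr(t\in\cD,\ \theta_t=\theta)\geq q_t(\theta)/2$.
\item[(d)] For any fixed functions $g_t$ on $\Omega$ with $0\leq g_t\leq2\eta u_t$,
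\[
\rE\min\Big(1,\sum_{t\in\cD}g_t(\theta_t)\Big)\geq\frac1{44}\min\Big(1,\sum_{t\in\cI'}\rE_{q_t}g_t\Big).
\]
\end{enumerate}
\label{lem:chain}
\end{lemma}

Lemma~\ref{lem:cap} lets us cap the squared errors at the dissent, and Lemma~\ref{lem:chain} shows that the sampler collects these capped errors. Together they give our main result, which is proved in Appendix~\ref{apx:main}. We have not optimized the constants.

\begin{theorem}
Let Assumption~\ref{assump} hold, and let every $\Delta_t$ have decoupling coefficient at most $K$, where $K\geq1$. Let $\theta_*\in\Omega$ satisfy $\sup_{x,a}|f(\theta_*,x,a)-f_*(x,a)|\leq\delta$. Then Algorithm~\ref{alg} with parameters \eqref{eq:param} satisfies
\[
\rE\Big[\sum_{t=1}^T\big(f(\theta_*,x_t)-f_*(x_t,a_t)\big)+c\cdot\sw\Big]
\leq230B\Big(\ln\frac1{p_0(\theta_*)}+\eta\delta^2T\Big)+17cK\Big\lceil\frac TB\Big\rceil .
\]
\label{thm:main}
\end{theorem}

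Lemma~\ref{lem:cap} also has a consequence for the original algorithm. To treat unbounded models, \cite{zhang} clips $f$ to $[-b,b]$ and restricts the posterior to models with $f\geq-b$. That paper suggests that this restriction might be unnecessary. We confirm this for every $b>1$ in Appendix~\ref{apx:clip}.

\begin{proposition}
Assume \eqref{eq:linear} with $f_*\in[0,1]$, but with no restriction on the range of $f$. Let $f_b$ be $f$ clipped to $[-b,b]$, fix $x$, and let $\Delta^b(\tilde\theta,\theta)=f_b(\tilde\theta,x,a(\theta,x))-f_*(x,a(\theta,x))$. If $b>1$, then $\Delta^b$ has decoupling coefficient at most $2bK/(b-1)$. If $b=1$, then its decoupling coefficient can be arbitrarily large, even with $K=2$, $f\geq0$ and greedy policies.
\label{prop:clip}
\end{proposition}

Hence Theorem~2 of \cite{zhang} applies to the unrestricted posterior with $b=2$ and coefficient $4K$. The second statement shows that Lemma~2 of that paper needs a correction at $b=1$, and the choice $b=2$ supplies it.

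\section{Examples}

\subsection{Finite Function Class}

Let $|\Omega|=N\geq3$, let $p_0$ be uniform, and assume that $f(\theta_*,\cdot,\cdot)=f_*$. Take $B=\lceil\sqrt{cKT/\ln N}\rceil$. The bound of Theorem~\ref{thm:main} is then at most $247\sqrt{cKT\ln N}+230\ln N+17cK$. If $T\geq cK\ln N$, this gives
\begin{equation}
\rE\Big[\sum_{t=1}^T\big(f(\theta_*,x_t)-f_*(x_t,a_t)\big)+c\cdot\sw\Big]\leq500\sqrt{cKT\ln N}.
\label{eq:finite}
\end{equation}
If $T<cK\ln N$, then a player who never switches already satisfies \eqref{eq:finite}.

For greedy policies the sum in \eqref{eq:finite} equals $\reg\geq0$, so the two terms are bounded separately. Given a budget $S$, the choice $c=\max(1,500^2KT\ln N/S^2)$ yields
\begin{equation}
\rE\,\sw\leq S,\qquad\rE\,\reg=O\Big(\sqrt{KT\ln N}+\frac{KT\ln N}S\Big).
\label{eq:budget}
\end{equation}
In the example of Proposition~\ref{prop:periodic} with $S=\sqrt T$, this is $O(\sqrt T\ln T)$, whereas periodic resampling has regret $\Omega(T^{3/4})$.

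\subsection{Parametric Function Class}

Assume \eqref{eq:linear} with values in $[0,1]$ and greedy policies, where $\theta$ ranges over the unit ball of $\rR^d$. Suppose that $f$ is $\gamma$-Lipschitz in $\theta$ for some $\gamma\geq1$, and that the family contains $f_*$. We run Algorithm~\ref{alg} on a $1/(\gamma T)$-net, which has at most $(1+2\gamma T)^d$ points. Theorem~\ref{thm:main} applies with $\delta=1/T$, and $\max_af_*(x,a)\leq f(\theta_*,x)+\delta$. The same tuning as above gives
\[
\rE\,[\reg+c\cdot\sw]=O\big(\sqrt{cKdT\ln(1+2\gamma T)}\big).
\]
The action set may be infinite, and $w(\theta,x)$ may be nonlinear. If $w(\theta,x)=\theta$, far fewer switches suffice \cite{abbasi11}. The next section shows that this saving does not extend to general classes.

\section{Lower Bounds}

The first bound applies to players who may deploy any deterministic policy, even after seeing the current context. Both results of this section are proved in Appendix~\ref{apx:lower}.

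\begin{theorem}
Let $K\geq2$, $J\geq1$, $c\geq0$ and $T\geq4(c+1)KJ$ be integers. There are a context sequence and a class of at most $T^J$ models with $K$ actions such that every player, under one of the models, has
\[
\rE\,[\reg+c\cdot\sw]\geq\frac1{36}\sqrt{(c+1)(K-1)JT}.
\]
\label{thm:lower}
\end{theorem}

For $N\geq T$ we take $J=\lfloor\ln N/\ln T\rfloor$, and find that \eqref{eq:finite} is optimal up to a factor $O(\sqrt{\ln T})$. For a budget $S\geq KJ$ and $T\geq8KJ$, the price $c=\lfloor(K-1)JT/(72S)^2\rfloor$ satisfies the condition of the theorem, and $cS$ is at most half of the lower bound. Every player with $\rE\,\sw\leq S$ therefore has, in the worst case,
\[
\rE\,\reg\geq\frac1{72}\sqrt{(c+1)(K-1)JT}
=\Omega\Big(\sqrt{\frac{KT\ln N}{\ln T}}+\frac{KT\ln N}{S\ln T}\Big).
\]
This matches \eqref{eq:budget} up to a factor $O(\ln T)$.

The analysis in \cite{zhang} allows contexts that depend on past actions. For Thompson Sampling with few switches, this is impossible.

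\begin{proposition}
Let $n=\lceil\log_2(4T)\rceil$. There are a class of $2^n$ models with two actions, and a rule that chooses contexts from past actions, with the following property. Any player who deploys the greedy policy of one of the models before seeing each context has, under one of the models,
\[
\rE\,[\reg+\sw]\geq\tfrac14\lfloor T/(n+1)\rfloor .
\]
\label{prop:adaptive}
\end{proposition}

\section{Generalization to Rewards with Memory}
\label{sec:memory}

We now remove the charge for switching and all restrictions on the player. Instead, an action may affect the next $m$ rewards. Let
\[
\bar x_t=(x_{t-m},\ldots,x_t),\qquad\bar a_t=(a_{t-m},\ldots,a_t),
\]
and let $r_t\in[0,1]$ have conditional mean $f_*(\bar x_t,\bar a_t)$. Rounds before the first are padded with a special context, on which every policy takes a default action $0$. This is a decision process with deterministic transitions, arbitrary exogenous inputs and no resets.

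We are given a finite class $\cF$ of $[0,1]$-valued functions that contains $f_*$, and a finite class $\Pi$ of policies. Writing $\pi(\bar x)$ for the result of applying $\pi$ to each coordinate, the \emph{policy regret} \cite{arora} is
\[
\max_{\pi\in\Pi}\sum_{t=1}^Tf_*(\bar x_t,\pi(\bar x_t))-\rE\sum_{t=1}^Tr_t .
\]
We say that $\cF$ has dimension at most $K$ if, for every $\bar x$, the differences $f(\bar x,\cdot)-f'(\bar x,\cdot)$ with $f,f'\in\cF$ span a space of dimension at most $K$.

\begin{theorem}
Let $\cF$ have dimension at most $K$, where $K\geq1$, and let $N=|\cF||\Pi|\geq3$. There is a player whose policy regret on every fixed context sequence is at most
\[
500\sqrt{(m+1)KT\ln N}.
\]
Conversely, let $K\geq2$, $J\geq1$ and $T\geq72^2(m+1)KJ$. There are classes with $|\cF|,|\Pi|\leq T^J$ and dimension at most $K$ on which every player has worst case policy regret at least $\frac1{64}\sqrt{(m+1)(K-1)JT}$.
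\label{thm:memory}
\end{theorem}
\begin{proof}
We prove the upper bound here and the converse in Appendix~\ref{apx:lower}. The bound is trivial if $T<(m+1)K\ln N$. Otherwise, run Algorithm~\ref{alg} with warm-up length $m$ and price $c=m+1$ on $\Omega=\cF\times\Pi$. Its contexts are $\bar x_t$, and $\theta=(f,\pi)$ has reward model $f$ and recommends $a(\theta,\bar x)=\pi(\bar x)$. In round $t$ we play the last coordinate of $a(\theta_t,\bar x_t)$.

In a settled round $\bar a_t=a(\theta_t,\bar x_t)$, so Assumption~\ref{assump} holds. Each $\Delta_t$ has rank at most $K$. Moreover, $\bar a_t\neq a(\theta_t,\bar x_t)$ in at most $m\cdot\sw$ rounds. If $\theta_*$ consists of $f_*$ and the best policy, the policy regret is therefore at most the left hand side of \eqref{eq:finite}.
\end{proof}

One can always take $K=|\cA|^{m+1}$. If the effects of the last $m+1$ actions are additive, one can take $K=(m+1)|\cA|$. A known unit charge for changing the \emph{action} is, after rescaling, a case with $m=1$ and $K=|\cA|$, since the charge cancels in differences. The policy regret is then $O(\sqrt{|\cA|T\ln N})$. Without realizability, the same problem has regret $\tilde\Omega(T^{2/3})$ already for two constant policies \cite{dekel}.

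\section{Conclusion}

Feel-Good Thompson Sampling does not need independent draws. It is enough to replace the deployed model at a rate proportional to the disagreement within the posterior, and the resulting switches can be charged to the same quantity as the regret. This determines the trade-off between regret and switches up to a logarithm, and it gives $\sqrt T$ policy regret for rewards with memory.

Our bounds hold in expectation, and a factor $\sqrt{\ln T}$ remains between \eqref{eq:finite} and Theorem~\ref{thm:lower}. We have also not treated the episodic model of \cite{zhang} with unknown transitions. There the dissent of a challenger depends on a trajectory that has not been observed, so a different swap rule would be needed.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

Fix a block $\cI$ with first round $s$, condition on everything before it, and use the notation of Lemma~\ref{lem:chain}. Let
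\[
\bar q(\theta)\propto q_s(\theta)\exp\Big(\lambda\sum_{t\in\cI}f(\theta,x_t)\Big).
\]
For $t\in\cI$ we have $q_t\leq e^{\lambda B}\bar q\leq2\bar q$. Define
\[
\LS(\tilde\theta)=\eta\sum_{t\in\cD}\Delta_t(\tilde\theta,\theta_t)^2,
\qquad
H=\rE_{\tilde\theta\sim\bar q}\;\rE\min(1,\LS(\tilde\theta)).
\]
The number $H$ measures the information collected in the block. The first lemma charges the costs of the block to $H$.

\begin{lemma}
Let $\sw_\cI$ be the number of switches in $\cI$. Then
\[
\sum_{t\in\cI}\rE\,\BE_t+c\,\rE\,\sw_\cI\leq115BH+16cK .
\]
\label{lem:cost}
\end{lemma}
\begin{proof}
Let $e_t(\theta)=[\Delta_t(\theta,\theta)]_+$ and $U=\sum_{t\in\cI}\rE_{q_t}\max(u_t,e_t)$. By parts (a) and (b) of Lemma~\ref{lem:chain}, and since $2c\eta=1/4$, the left hand side is at most $\frac54U+2c$. It suffices to show that $U\leq92BH+11cK$.

Since $u_t(\theta)=\rE_{\tilde\theta\sim q_t}[\Delta_t(\theta,\theta)-\Delta_t(\tilde\theta,\theta)]_+$, we have $|u_t(\theta)-e_t(\theta)|\leq\rE_{\tilde\theta\sim q_t}|\Delta_t(\tilde\theta,\theta)|$. Therefore $U\leq m+U_1+U_2$, where
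\[
U_1=\sum_{t\in\cI'}\rE_{\tilde\theta\sim q_t}\rE_{\theta\sim q_t}|\Delta_t(\tilde\theta,\theta)|,
\qquad
U_2=\sum_{t\in\cI'}\rE_{q_t}\min(u_t,e_t).
\]

For every $\tilde\theta$, the bound $|\Delta_t|\leq1$ and the Cauchy--Schwarz inequality give
\[
\sum_{t\in\cD}|\Delta_t(\tilde\theta,\theta_t)|\leq\min\Big(B,\sqrt{B\,\LS(\tilde\theta)/\eta}\Big)\leq B\min(1,\LS(\tilde\theta))+\frac1{4\eta}.
\]
Using $q_t\leq2\bar q$ and Lemma~\ref{lem:chain}(c), we obtain
\[
U_1\leq4\,\rE_{\tilde\theta\sim\bar q}\,\rE\sum_{t\in\cD}|\Delta_t(\tilde\theta,\theta_t)|\leq4BH+\frac1\eta .
\]

To bound $U_2$, define
\[
g_t(\tilde\theta,\theta)=\eta\min\big(\Delta_t(\tilde\theta,\theta)^2,\,2u_t(\theta)\big),
\qquad
X(\tilde\theta)=\sum_{t\in\cI'}\rE_{\theta\sim q_t}g_t(\tilde\theta,\theta).
\]
We have $\sum_{t\in\cD}g_t(\tilde\theta,\theta_t)\leq\LS(\tilde\theta)$. Applying Lemma~\ref{lem:chain}(d) for each $\tilde\theta$ gives
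\begin{equation}
\rE_{\bar q}\min(1,X)\leq44H .
\label{eq:XH}
\end{equation}
Let $G=\{\theta:X(\theta)\leq1\}$, and put
\[
v_t(\theta)=I(\theta\in G)\min(u_t(\theta),e_t(\theta)),
\qquad
y_t=\rE_{\tilde\theta\sim q_t}\big[I(\tilde\theta\in G)\,\rE_{\theta\sim q_t}g_t(\tilde\theta,\theta)\big].
\]
Note that $v_t\leq e_t$ and $v_t(\tilde\theta)v_t(\theta)\leq I(\tilde\theta\in G)u_t(\theta)$. Lemma~\ref{lem:cap} thus yields
\[
\rE_{q_t}v_t\leq\sqrt{Ky_t/\eta}\leq By_t+\frac K{4\eta B}.
\]
Outside $G$ we use $\min(u_t,e_t)\leq1$. Summing over $t\in\cI'$, and using $q_t\leq2\bar q$ and \eqref{eq:XH}, we get
\[
U_2\leq2B\,\bar q(\Omega\setminus G)+2B\,\rE_{\bar q}[X\,I(X\leq1)]+\frac K{4\eta}
=2B\,\rE_{\bar q}\min(1,X)+\frac K{4\eta}\leq88BH+\frac K{4\eta}.
\]
Hence $U\leq92BH+m+8c+2cK\leq92BH+11cK$.
\end{proof}

The second lemma charges $H$ to the log partition function. Let $\epsilon_t=r_t-f_*(x_t,a_t)$. For a time $\tau$ at which a block ends, define
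\[
Z_\tau=\ln\rE_{\theta\sim p_0}\exp\Big(\lambda\sum_{t\leq\tau}[f(\theta,x_t)-f(\theta_*,x_t)]-\eta\sum_{t\leq\tau\text{ settled}}\big[\Delta_t(\theta,\theta_t)^2-2\epsilon_t\Delta_t(\theta,\theta_t)\big]\Big),
\]
and let $Z_0=0$. The exponent differs from that of $q_{\tau+1}$ in \eqref{eq:post} by a term that does not depend on $\theta$.

\begin{lemma}
If $\tau$ is the last round of $\cI$, then
\[
-\sum_{t\in\cI}\rE\,\FG_t\leq\frac{Z_{s-1}-\rE Z_\tau}\lambda-115BH+1 .
\]
\label{lem:potential}
\end{lemma}
\begin{proof}
Inserting the Feel-Good factors one at a time, and then the likelihood, gives
\begin{align*}
Z_\tau-Z_{s-1}={}&\sum_{t\in\cI}\ln\rE_{\theta\sim q_t}e^{\lambda[f(\theta,x_t)-f(\theta_*,x_t)]}\\
&+\ln\rE_{\tilde\theta\sim\bar q}\exp\Big(-\LS(\tilde\theta)+2\eta\sum_{t\in\cD}\epsilon_t\Delta_t(\tilde\theta,\theta_t)\Big).
\end{align*}
By Hoeffding's lemma and Lemma~\ref{lem:chain}(a), the first line is at most $\lambda\sum_{t\in\cI}\rE\,\FG_t+\lambda^2B/8$.

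The moves inside the block do not use its rewards. Hence conditioning on the whole path $(\theta_t)_{t\in\cI}$ does not change the conditional law of any reward given its past. Given the path, we apply Hoeffding's lemma to the settled rounds in reverse order. The exponential in the second line then has conditional expectation at most
\[
\exp\big(-(1-\eta/2)\LS(\tilde\theta)\big)\leq1-\tfrac12\min(1,\LS(\tilde\theta)),
\]
where we used $\eta\leq1/8$ and $e^{-15/16}<1/2$. Since $\ln z\leq z-1$, the second line has expectation at most $-H/2$. The lemma follows because $1/(2\lambda)=115B$ and $\lambda B/8\leq1$.
\end{proof}

We add the inequalities of Lemmas~\ref{lem:cost} and~\ref{lem:potential}, so that $H$ cancels. Taking expectations, summing over the blocks and using \eqref{eq:decomp}, we find that the left hand side of Theorem~\ref{thm:main} is at most $-\rE Z_T/\lambda+17cK\lceil T/B\rceil$. Keeping only $\theta_*$ in the definition of $Z_T$ gives $\rE Z_T\geq\ln p_0(\theta_*)-\eta\delta^2T$. This completes the proof.

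\section{Proof of Lemma~\ref{lem:chain}}
\label{apx:chain}

Let $h_t=\eta u_t\leq1/8$ and $\kappa_t(\theta)=e^{-\lambda(1-f(\theta,x_t))}\in[1-\lambda,1]$. Inside the block,
\[
q_{t+1}=\kappa_tq_t/\rE_{q_t}\kappa_t\geq\kappa_tq_t .
\]
Since the contexts are fixed, $q_t$ and $h_t$ are deterministic, and $(\theta_t)_{t\in\cI}$ is a Markov chain. The swap and dartboard moves act on a probability distribution $\mu$ by
\begin{align}
\mu&\mapsto(1-h_t-\rE_{q_t}h_t)\,\mu+(h_t+\rE_\mu h_t)\,q_t,\label{eq:swap}\\
\mu&\mapsto\kappa_t\,\mu+(1-\rE_\mu\kappa_t)\,q_{t+1}.\label{eq:dart}
\end{align}

The map \eqref{eq:swap} fixes $q_t$, and \eqref{eq:dart} sends $q_t$ to $q_{t+1}$. This proves (a). In round $t$, a swap occurs with probability $2\rE_{q_t}h_t$, and the dartboard redraws with probability at most $\lambda$. Since $\lambda B\leq1$, this proves (b).

From any state, the chain stays put with probability at least $(1-2\eta)e^{-\lambda}$. For $t\in\cI'$ we have $m<B$ and $q_{t-m}\geq e^{-\lambda m}q_t$. Since $2\eta m\leq1/4$,
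\[
\Pr(\theta_{t-m}=\cdots=\theta_t=\theta)\geq q_t(\theta)\,e^{-2\lambda B}(1-2\eta m)\geq q_t(\theta)/2 .
\]
This proves (c).

For (d), fix $t\in\cI$ and a state $\theta^0$. For $k\geq t$ in the block, let $\mu_k$ be the law of $\theta_k$ given $\theta_t=\theta^0$, so that $\mu_t$ is the point mass at $\theta^0$. We claim that
\begin{equation}
\mu_k\leq\alpha_k\,\mu_t+C_k\,q_k,
\qquad
\alpha_k=\prod_{i=t}^{k-1}(1-h_i(\theta^0)),
\quad
C_k=2-\alpha_k+\lambda(k-t)\in[1,3].
\label{eq:dom}
\end{equation}
This is clear for $k=t$. If it holds for $k$, then $\rE_{\mu_k}h_k\leq\alpha_kh_k(\theta^0)+C_k\rE_{q_k}h_k$. By \eqref{eq:swap}, the law after the swap is at most
\[
\alpha_{k+1}\mu_t+\big[C_k+\alpha_kh_k(\theta^0)-(C_k-1)h_k\big]q_k
\leq\alpha_{k+1}\mu_t+(C_k+\alpha_k-\alpha_{k+1})\,q_k .
\]
By \eqref{eq:dart}, the dartboard move replaces $q_k$ by $q_{k+1}$ in this bound and adds at most $\lambda$ to its coefficient. This proves \eqref{eq:dom}.

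Let $X=\sum_{t\in\cI'}\rE_{q_t}g_t$ and $Y=\sum_{t\in\cD}g_t(\theta_t)$. We have $g_k\leq2h_k$, and $\sum_k\alpha_kh_k(\theta^0)\leq1$ by telescoping. Thus \eqref{eq:dom} gives, for $t\in\cI'$,
\[
\rE\Big[\sum_{k\in\cI',\,k\geq t}g_k(\theta_k)\,\Big|\,\theta_t\Big]\leq2+3X .
\]
Expanding the square of $\sum_{t\in\cI'}g_t(\theta_t)\geq Y$ shows that $\rE Y^2\leq2X(2+3X)$. Parts (a) and (c) give $X/2\leq\rE Y\leq X$. Finally, $Y^2\leq\min(1,Y)(Y+Y^2)$, so the Cauchy--Schwarz inequality yields
\[
X^2/4\leq(\rE Y)^2\leq\rE\min(1,Y)\cdot(5X+6X^2).
\]
Therefore $\rE\min(1,Y)\geq X/(20+24X)\geq\min(1,X)/44$.

\section{Proof of Proposition~\ref{prop:clip}}
\label{apx:clip}

Let $b>1$. The matrix $\Delta$ of unclipped errors has rank at most $K$. We apply Lemma~\ref{lem:cap} to it with $v(\theta)=[\Delta^b(\theta,\theta)]_+\leq\min(b,[\Delta(\theta,\theta)]_+)$. It remains to check that
\[
\min\big(\Delta(\tilde\theta,\theta)^2,\,2v(\tilde\theta)v(\theta)\big)\leq\frac{2b}{b-1}\,\Delta^b(\tilde\theta,\theta)^2 .
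\]
If the entry is not clipped, then $\Delta=\Delta^b$ there. If it is clipped from below, then $|\Delta^b|\geq b$, while $2v(\tilde\theta)v(\theta)\leq2b^2$. If it is clipped from above, then $\Delta^b=b-f_*(x,a(\theta,x))\geq\max(v(\theta),b-1)$, while $v(\tilde\theta)\leq b$. The inequality holds in all three cases. Since $\Delta^b$ is bounded, the conclusion extends to distributions on an infinite parameter space by passing to the limit along empirical measures.

For $b=1$, take $0<\rho<1/2$, actions $j\in\{1,\ldots,n\}$, and models $i\in\{1,\ldots,n\}$ with
\[
f_*(j)=1-\rho^j,\qquad f(i,j)=1-\rho^j+(n+1-j)\rho^i .
\]
This has the form \eqref{eq:linear} with $K=2$. For $j\neq i$ we have $f(i,j)-f(i,i)=(1+i-j)\rho^i-\rho^j<0$, so the greedy action of model $i$ is $i$. The clipped errors are $\Delta^1(i,j)=\min(\rho^j,(n+1-j)\rho^i)$. They equal $\rho^i$ on the diagonal and lie in $[0,n\rho^{\max(i,j)}]$ elsewhere. With weights $q_i=\rho^{-i}$, the left hand side of \eqref{eq:dc} is $n$, and the double sum is at most $n+n^4\rho$. The decoupling coefficient is thus at least $n/(1+n^3\rho)$, which can be made arbitrarily large.

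\section{Proofs of the Lower Bounds}
\label{apx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
W=\Big\lfloor\sqrt{\tfrac T{(c+1)(K-1)J}}\Big\rfloor\geq2,\qquad M=W(K-1),\qquad\ell=(c+1)M .
\]
Then $JW\ell\leq T$, $2\leq M\leq T$ and $J\ell\geq\frac12\sqrt{(c+1)(K-1)JT}$. Divide the first $JW\ell$ rounds into $J$ segments, each consisting of $W$ windows of length $\ell$. Every window has its own context, and the remaining rounds share one further context.

The actions are $0,\ldots,K-1$. An \emph{item} is a pair of a window and a nonzero action, so each segment has $M$ items. A model hides one item in each segment, which gives $M^J\leq T^J$ models. Rewards are noiseless. Action $0$ always pays $1/2$, a hidden item pays $1$, and everything else pays $0$.

Choose the true model uniformly. An item is tested if its action is played in its window. Let $n$ be the number of wrong items tested, and let $F$ be the expected number of hidden items tested. The rewards do not depend on the hidden item of a segment until that item is tested. Applying Lemma~\ref{lem:search} to each segment, conditionally on the other hidden items, gives
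\begin{equation}
\rE\,n\geq MF/4 .
\label{eq:tests}
\end{equation}

Each wrong item tested costs at least $1/2$, so $n\leq2\reg$. If the action changes $k\geq1$ times within a window, then the window contains at least $k$ switches and at most $2k$ tested items. If the action does not change and a wrong item is tested, then the window contributes at least $\ell/2$ to the regret. Hence we also have $n\leq2\sw+2\reg/\ell$. Using the first bound when $c=0$ and the second when $c\geq1$, we obtain
\[
(c+1)\,n\leq4(\reg+c\cdot\sw).
\]

Let $V=\rE[\reg+c\cdot\sw]$. By \eqref{eq:tests}, $16V\geq\ell F$. Each hidden item that is not tested costs at least $\ell/2$, so $2V\geq\ell(J-F)$. Adding these inequalities gives $V\geq J\ell/18$, as required.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:memory}]
Use the preceding construction with $c=m$, so that now $M\geq72$. Obtain $\cF$ by multiplying each reward by $I(a_{t-m}=\cdots=a_t)$, and let $\Pi$ consist of the greedy policies of the original models. The class $\cF$ has dimension at most $K$. An item now counts as tested if, in some round of its window, the last $m+1$ actions all equal its action. With this definition \eqref{eq:tests} still holds.

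The greedy policy of the true model changes its action at most $2J$ times, so it earns at least $T/2+J\ell/2-2mJ$. The player earns at most $T/2+F\ell/2-\rE\,n_0/2$ in expectation, where $n_0$ is the number of rounds with zero reward.

Among the wrong items tested, discard those whose action forms a hidden item with the preceding window. There are at most $J$ of them. Since $\ell\geq m+1$, each remaining test ends a run of $m+1$ rounds with zero reward. If we choose one such run for each item, then a round belongs to at most two runs. Hence $n_0\geq(m+1)(n-J)/2$. By \eqref{eq:tests}, the average policy regret is at least
\[
\frac\ell2(J-F)+\frac{m+1}4\Big(\frac{MF}4-J\Big)-2mJ
\geq\frac{J\ell}{16}-\frac94(m+1)J\geq\frac{J\ell}{32}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Let $\Omega=\{0,1\}^n$ and $\cA=\{0,1\}$, with Bernoulli rewards. There are contexts $i\in\{1,\ldots,n\}$ and contexts $y\in\{0,1\}^n$. Writing $\theta^i$ for the $i$-th bit of $\theta$, we set
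\[
f(\theta,i,a)=\frac12+\frac{I(a=\theta^i)}{4T},\qquad f(\theta,y,0)=\frac12,\qquad f(\theta,y,1)=I(y=\theta).
\]
The contexts come in phases of $n+1$ rounds. In each phase the player is shown $1,\ldots,n$, and then the string $y$ formed by the $n$ actions just played. If there is no switch within the phase, then $y$ is the deployed model, and the last action is $1$. This costs $1/2$ unless $y$ is the true model $\theta_*$.

Choose $\theta_*$ uniformly. Consider a null game in which action $1$ pays $0$ at every context $y$, and all other rewards have mean $1/2$. The null game is independent of $\theta_*$, so $\theta_*$ appears in it as a context with probability at most $T2^{-n}\leq1/4$. We can couple the two games so that they agree until $\theta_*$ appears, except with probability at most $T/(4T)=1/4$. Hence, with probability at least $1/2$, the context $\theta_*$ never appears in the real game. On this event, every complete phase adds at least $1/2$ to $\reg+\sw$.
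\end{proof}

\end{document}
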